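# Distributed policy selection under matroid constraints: the price of being overheard

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper studies how much performance a team loses when it must coordinate in public and keep its choices unpredictable. Each of $N$ interchangeable agents executes at most $\kappa$ policies, and the joint selection must be independent in a matroid with probability one. The agents share no secret. A computationally unbounded eavesdropper, who knows the instance and reads every message, must assign probability at most $\gamma$ to the execution of any given policy. The benchmark is a trusted planner with secure channels that meets privacy level $1/k\le\gamma$. Let $\alpha^\star$ be the largest $\alpha\in[\gamma,1]$ with $(\alpha/\gamma)^{\alpha N}\le k$. For additive utilities, we prove that the fraction of the planner's value that can be guaranteed over all matroids lies between $\alpha^\star/13$ and $32\alpha^\star$, and equals $(1+o(1))\alpha^\star$ in three limiting regimes. A polynomial-time algorithm attains the lower bounds. For general monotone submodular utilities, the same law holds up to constants when $\kappa$ is bounded and $\alpha^\star\ge\sqrt\gamma$. The fraction $1-1/\mathrm e-\epsilon$ is attainable once $k$ is large enough in terms of $N\kappa$, $\gamma$ and $\epsilon$. These two submodular guarantees are existence results.**

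## I. Introduction

A team $\mathcal A$ of $N$ agents draws policies from a common finite set $\mathcal P$. Agent $a$ executes a set $\mathcal R_a$, and the team faces the problem

$$\max\ f(\mathcal R)\quad\text{s.t.}\quad \mathcal R=\bigcup\nolimits_{a\in\mathcal A}\mathcal R_a\in\mathcal I,\qquad |\mathcal R_a|\le\kappa. \tag{1}$$

The utility $f$ is normalized, monotone and submodular. The matroid $\mathcal M=(\mathcal P,\mathcal I)$ couples the agents: it may require, for example, that the chosen measurements be linearly independent. After truncation, its rank is at most $r=N\kappa$.

The instance is known to everyone, including the eavesdropper. In a *distributed algorithm*, the agents use public coins and independent private coins, exchange finitely many finite messages, and select sets that satisfy the constraints of (1) with probability one. The *transcript* $\mathcal T$ consists of the messages and the public coins. We adapt the privacy notion of Rezazadeh and Kia [1].

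*Definition 1:* A distributed algorithm is $\gamma$-private if $\Pr[p\in\mathcal R\mid\mathcal T]\le\gamma$ almost surely, for every $p\in\mathcal P$.

If no policy is ever executed by two agents, this is the same as bounding the posterior of each agent's choice, as in [1].

For agents with disjoint policy sets and no coupling constraint, [1] gives a rounding procedure that needs no communication. Its guarantee approaches $1-\exp(-1+(1-\gamma)^{1/\kappa})$ times the non-private optimum. That benchmark mixes two losses. If only one policy has value, even a central planner retains only the fraction $\gamma$. The loss specific to distributed operation shows up when there are many good solutions to hide among. To isolate it, we compare with

$$V_k=\max\big\{\mathbb E[f(\mathcal S)] : \mathcal S\in\mathcal I\text{ random},\ \Pr[p\in\mathcal S]\le 1/k\text{ for all }p\big\}, \tag{2}$$

where $k\ge2$ is an integer and $1/k\le\gamma\le1$. This is the value of a planner that instructs the agents over secure channels. If there are $k$ disjoint optimal solutions, the planner pays nothing for privacy.

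Let $\rho_{\rm sub}(N,\kappa,k,\gamma)$ be the infimum, over instances with $V_k>0$, of the best expected utility of a $\gamma$-private algorithm divided by $V_k$. Define $\rho_{\rm add}$ likewise for additive utilities $f(\mathcal R)=\sum_{p\in\mathcal R}w_p$ with $w\ge0$.

Without coupling, the correlation gap [2], [3] limits the cost of independent randomization to a constant factor. For a general matroid, loss-less rounding [4] correlates the agents' decisions, and running it in public reveals its outcome. Work on differentially private submodular maximization [5], [6] does not address this difficulty, since it protects the data behind $f$ and publishes the solution.

The closest results come from matroid theory. Greene's exchange theorem [7] splits two bases into two blocks that can be swapped independently, which corresponds to two agents with two options each. Bérczi, Schwarcz and Yamaguchi [8] reduced several classes of matroids to partition matroids with small classes. Abdolazimi et al. [9] and Leichter et al. [10] showed that this fails for complete binary matroids. In our terms, [9, Theorem 2.1] bounds the ratio by $O(N^{-1/4})$ when $\kappa=1$, $\gamma=1/k$ and $k\approx2^N/N$. Our results give the true order, $1/N$, at those parameters.

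We show that the trade-off is governed by

$$\alpha^\star=\max\{\alpha\in[\gamma,1]:\ \alpha N\ln(\alpha/\gamma)\le\ln k\}. \tag{3}$$

We prove $\rho_{\rm add}=\Theta(\alpha^\star)$ for all parameters, and $\rho_{\rm sub}=\Theta(\alpha^\star)$ for bounded $\kappa$ and $\alpha^\star\ge\sqrt\gamma$. In particular, let $\gamma\to0$, with additive utilities or with submodular utilities and bounded $\kappa$. Then a constant fraction of the planner's value can be guaranteed if and only if $\ln k=\Omega(N\ln(1/\gamma))$.

Several ingredients are borrowed. Conditional independence given a transcript is the rectangle property of communication protocols [11]. Our hard matroids adapt the expander construction of Balcan and Harvey [12]. Passing to a subset that maximizes a density potential follows the spread argument for sunflowers [13]. Our bound on the probability of a circuit is a quantitative form of the use of generic points in flats [14]. Virtual sub-agents come from [1].

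## II. Notation

We write $[n]=\{1,\dots,n\}$ and $w(S)=\sum_{p\in S}w_p$. Rank and closure in $\mathcal M$ are $\mathrm{rk}$ and $\mathrm{cl}$. Rank in the contraction $\mathcal M/Z$ is $\mathrm{rk}_Z(S)=\mathrm{rk}(S\cup Z)-\mathrm{rk}(Z)$.

The *chain marginals* of an ordered set are the successive increments of $f$ along it. By submodularity, every subset is worth at least the sum of the chain marginals of its elements.

We use three standard facts.

- **(F1)** A matroid's ground set is a union of $k$ independent sets if and only if $|S|\le k\,\mathrm{rk}(S)$ for all $S$ (Edmonds; see [15, Ch. 42]).
- **(F2)** A matroid on $F$ has $m$ disjoint bases if and only if $|F\setminus G|\ge m(\mathrm{rk}(F)-\mathrm{rk}(G))$ for all $G\subseteq F$. The bases or a violating set can be found in polynomial time (Edmonds; see [15, Ch. 42]).
- **(F3)** Let $g$ be monotone submodular and let $\mathbf x$ lie in the matroid polytope. Some random independent set with marginals $\mathbf x$ has expected $g$-value at least the multilinear extension of $g$ at $\mathbf x$ [4].

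## III. Problem Reformulation

A *$(j,m,s)$-menu system* is a family of pairwise disjoint, possibly empty, sets $X_{a,i}$, for $a\in[j]$ and $i\in[m]$. Each has size at most $s$, and every *profile* $X_{1,i_1}\cup\dots\cup X_{j,i_j}$ must be independent. The *value* of the system is the average of $f$ over its $m^j$ profiles.

Menu systems give private algorithms in two ways.

- Given a $(j,m,d\kappa)$-system with $j\le N$, agent $a\le j$ splits each of its options into $d$ parts of size at most $\kappa$. It executes one of the $md$ parts uniformly at random. This is $1/(md)$-private and, for additive $f$, earns $1/d$ of the value.
- Given a $(t,m,1)$-system with $t\le r$, each agent hosts at most $\kappa$ sub-agents, which choose independently from their menus. This is $1/m$-private and earns the full value for any $f$.

In both cases an agent's choice is independent of everything the other agents see, so it is also protected from them.

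A simpler algorithm is always available. The agents announce an optimal set, and each executes its share with probability $\gamma$. Hence

$$\gamma\le\rho_{\rm sub}\le\rho_{\rm add}\le1, \tag{4}$$

where the last inequality follows from the uniform matroid of rank $r$ on $kr$ elements.

Conversely, every algorithm yields a menu-like structure. Given disjoint *classes*, call a subset of their union *rainbow* if it has at most one element in each class.

**Lemma 3.1 (Structure of private algorithms)** *For almost every transcript of a $\gamma$-private algorithm, there are disjoint classes $\mathcal Q_a\subseteq\mathcal P$, $a\in\mathcal A$, such that every rainbow set is independent and*

$$|\mathcal Q_a|\le\lceil\kappa/\gamma\rceil,\qquad \sum\nolimits_a|\mathcal Q_a|\ge\mathbb E\big[|\mathcal R|\,\big|\,\mathcal T\big]/\gamma .$$

## IV. Distributed private policy selection

We first construct menu systems for additive utilities. Fix positive integers $j,m,s$ with $js\ge r$ and a real number $K>2m$, and set

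$$\lambda=\frac{\ln(K/2m)}{r},\qquad h=\frac{\ln 2m}{\lambda}.$$

View rank as a row of positions $1,2,\dots$. Agent $a\in[j]$ *owns* the $s$ positions that follow position $(a-1)s+\lfloor(a-1)h\rfloor$. About $h$ positions are thus left unused between consecutive agents. This unused rank is what allows them to choose independently.

The algorithm maintains a contracted set $Z$. For a set $F$ with $t=\mathrm{rk}_Z(F)$, let $s_a$ be the number of positions in $\mathrm{rk}(Z)+1,\dots,\mathrm{rk}(Z)+t$ that agent $a$ owns. A *filling* of $F$ consists of disjoint sets $Y_{a,i}\subseteq F$, with $|Y_{a,i}|=s_a$ for each $i\in[m]$, all of whose profiles are independent in $\mathcal M/Z$. The procedure $\mathsf{Fill}$, given in the appendix, returns a filling or a proper subset of $F$ with a larger value of

$$\Phi(F)=\frac{|F|}{\mathrm{rk}_Z(F)}\,\mathrm e^{-\lambda\,\mathrm{rk}_Z(F)} .$$

**Algorithm 1** Menu construction for additive utilities

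1. Sort the $n$ policies by decreasing weight, and let $E_l$ be the first $l$ of them. Start with $Z$ and all $X_{a,i}$ empty.
2. For $l=1,\dots,n$, repeat the following while $A=E_l\setminus\mathrm{cl}(Z)$ is nonempty and $|A|\ge K\,\mathrm{rk}_Z(A)$:
   - Set $F\leftarrow A$. While $\mathsf{Fill}(F)$ returns a subset, replace $F$ by that subset.
   - Add each $Y_{a,i}$ of the resulting filling to $X_{a,i}$, and set $Z\leftarrow Z\cup F$.
3. Form a second system by dividing a maximum-weight independent set among the agents' first options, leaving the other options empty.
4. Return the system of larger value.

**Theorem 4.1 (Performance of Algorithm 1)** *For additive $f$, Algorithm 1 uses a number of independence tests and arithmetic operations polynomial in $n$ and $j$. It returns a $(j,m,s)$-menu system whose value $v$ satisfies*

$$V_k\le\Big(1+\frac{j\ln 2m}{\ln(K/2m)}+\frac{Km}{k}\Big)\,v. \tag{5}$$

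**Theorem 4.2 (Trade-off for additive utilities)** *For all integers $N,\kappa\ge1$ and $k\ge2$, and all $\gamma\in[1/k,1]$,*

$$\alpha^\star/13\le\rho_{\rm add}\le32\,\alpha^\star .$$

*Moreover, $\rho_{\rm add}/\alpha^\star\to1$ along any sequence of parameters in one of these regimes:*

- *(i) $N\ln(2/\gamma)/\ln k\to0$, in which case $\alpha^\star=1$ eventually;*
- *(ii) $\alpha^\star\to0$, $\alpha^\star N\to\infty$ and $\alpha^\star/\gamma\to\infty$;*
- *(iii) $\gamma N/\ln k\to\infty$, in which case $\alpha^\star/\gamma\to1$.*

*The lower bounds are attained in polynomial time. The upper bounds hold already for $f(\mathcal R)=|\mathcal R|$ and matroids whose ground set splits into $k$ bases.*

Algorithm 1 may take many policies from one flat, which is wasteful if the utility treats them as substitutes. For submodular utilities we use a different construction. It groups the policies into pieces on which a random element is nearly generic, and lets each sub-agent choose within one piece.

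**Theorem 4.3 (Trade-off for submodular utilities)** *There are absolute constants $c,C>0$ such that the following hold for all parameters as in Theorem 4.2.*

*(a) We have*

$$\rho_{\rm sub}\ge c\,\min\Big\{1,\ \frac{\ln k}{N\kappa\ln(2/\gamma)}\Big\}.$$

*If $\alpha^\star\ge\sqrt\gamma$, then $c\,\alpha^\star/(4\kappa)\le\rho_{\rm sub}\le32\alpha^\star$.*

*(b) If $0<\epsilon\le1/4$ and $\ln k\ge Cr\big(r\ln(2/\gamma)+\ln(1/\epsilon)\big)$, then $\rho_{\rm sub}\ge1-1/\mathrm e-\epsilon$.*

*(c) If $\gamma<1$, then $\rho_{\rm sub}\le1-\frac1{\mathrm e}+\frac1{2N}+\frac12\ln\frac1{1-\gamma}$, however large $k$ is.*

The proofs are in the appendix.

Equation (3) can be read as a budget. Reaching performance $\alpha$ takes about $\alpha N$ active agents. Each spends $\ln(\alpha/\gamma)$, and together they can spend $\ln k$. For example, if $\gamma=1/k$ and $N\le\sqrt k$, then $1/N\le\alpha^\star\le2/N$. In the worst case the whole team is then worth only a constant number of agents.

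In regime (iii), inequality (4) also gives $\rho_{\rm sub}=(1+o(1))\gamma$ for every $\kappa$. For a large enough team, announcing a solution and executing a random fraction of it is therefore asymptotically optimal in the worst case, even when $k$ disjoint optimal solutions exist.

## V. Conclusion

We determined the cost of public coordination for private policy selection under a matroid constraint, up to absolute constants, for all additive utilities. We obtained the same law for monotone submodular utilities when $\kappa$ is bounded and $\alpha^\star\ge\sqrt\gamma$. We have not shown that the submodular law holds for all parameters, or that it can be attained in polynomial time. The upper bounds assume that the constraint is never violated, that the agents share no secret, and that the eavesdropper is computationally unbounded.

## VI. Appendix

### Proof of Lemma 3.1

Fix the public coins. Each message depends only on earlier messages and its sender's private coins. The event that a given transcript occurs is therefore a product event, so the sets $\mathcal R_a$ are conditionally independent.

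Let $x_{a,p}=\Pr[p\in\mathcal R_a\mid\mathcal T]$ and $y_p=\Pr[p\in\mathcal R\mid\mathcal T]$. Then $y_p\le\min\{\gamma,\sum_bx_{b,p}\}$. On pairs with $x_{a,p}>0$, put

$$z_{a,p}=\frac{x_{a,p}\,y_p}{\gamma\sum_bx_{b,p}} .$$

These numbers sum to at most $\kappa/\gamma$ for each agent and at most $1$ for each policy. Their total is $\mathbb E[|\mathcal R|\mid\mathcal T]/\gamma$. Integrality of bipartite flows gives disjoint classes $\mathcal Q_a\subseteq\{p:x_{a,p}>0\}$ of the required sizes. A rainbow set is contained in $\mathcal R$ with positive conditional probability, so it is independent. ∎

### Proof of Theorem 4.1

*The procedure $\mathsf{Fill}$.* We work in $\mathcal M/Z$, where $A$ has no loops. Initially $\Phi(A)\ge K\mathrm e^{-\lambda r}=2m$, and $\Phi$ only increases. Hence $|F|\ge2mt$, where $t=\mathrm{rk}_Z(F)$. Let $b$ be the number of agents with $s_a>0$, and let $\bar s=\sum_as_a$. If $b=0$, return the empty filling.

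If $b=1$, apply (F2). Disjoint bases provide a filling. Otherwise we obtain $G\subseteq F$ of rank $g<t$ with

$$|G|>|F|-m(t-g)\ge|F|g/t .$$

Then $G$ is nonempty and $\Phi(G)>\Phi(F)$, so return $G$.

If $b\ge2$, the $t$ positions contain $b-1$ consecutive gaps, of total length greater than $(b-1)h-1$. Thus

$$t-(\bar s-1)>(b-1)h. \tag{6}$$

Grow the sets $Y_{a,i}$ one element at a time, keeping them disjoint and all profiles independent. Suppose some $Y_{a,i}$ is too small and cannot be extended. Fewer than $mt\le|F|/2$ elements have been used. Every unused element is spanned by one of the $m^{b-1}$ profiles through $Y_{a,i}$, and each of these has rank at most $\bar s-1$.

One such profile therefore spans a set $G\subseteq F$ with

$$|G|>\frac{|F|}{2m^{b-1}}\ge\frac{|F|}{(2m)^{b-1}} .$$

By (6), $\mathrm e^{\lambda(t-\mathrm{rk}_Z(G))}\ge(2m)^{b-1}$. So $\Phi(G)>\Phi(F)$, and we return $G$.

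Each returned subset has smaller rank. Also, (6) gives $m^{b-1}\le\mathrm e^{\lambda r}<K\le n$. The number of operations is therefore polynomial, provided empty options are not stored.

*Feasibility.* Each filling lies outside $\mathrm{cl}(Z)$, has independent profiles in $\mathcal M/Z$, and is then absorbed into $Z$. Hence the $X_{a,i}$ are disjoint and their profiles are independent. No agent owns more than $s$ positions.

*Value.* Let $Z_l$ be $Z$ after iteration $l$. Among the first $z\le r$ positions, at least $zs/(s+h)$ are owned. So by that time the menus contain at least $m\,\mathrm{rk}(Z_l)\,s/(s+h)$ elements of $E_l$.

Let $\delta_l=w_l-w_{l+1}\ge0$, with $w_{n+1}=0$. Summation by parts shows that the two systems have values

$$v_1\ge\frac{s}{s+h}\sum_l\delta_l\,\mathrm{rk}(Z_l),\qquad v_2=\frac1m\sum_l\delta_l\,\mathrm{rk}(E_l).$$

Let $\mathbf x$ be the marginals of an optimal planner. The stopping rule gives $|E_l\setminus\mathrm{cl}(Z_l)|\le K\,\mathrm{rk}(E_l)$, so

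$$\mathbf x(E_l)\le\mathrm{rk}(Z_l)+(K/k)\,\mathrm{rk}(E_l).$$

Multiplying by $\delta_l$ and summing yields $V_k\le(1+h/s)v_1+(Km/k)v_2$. Since $r\le js$, we have $h/s\le j\ln(2m)/\ln(K/2m)$, which proves (5). ∎

### Proof of Theorem 4.2

Write $j^\star=\alpha^\star N$ and $b^\star=\alpha^\star/\gamma$. Then $(b^\star)^{j^\star}\le k$, with equality if $\alpha^\star<1$.

*Lower bounds.* For an integer $d\ge1$, set $j=\lceil N/d\rceil$, $m=\lceil1/(d\gamma)\rceil$ and $s=d\kappa$. Section III and Theorem 4.1 give, for every $K>2m$,

$$\frac1{\rho_{\rm add}}\le d\Big(1+\frac{j\ln2m}{\ln(K/2m)}+\frac{Km}k\Big). \tag{7}$$

Take $d=\lceil4/\alpha^\star\rceil\le5/\alpha^\star$. There are three cases.

- If $m=1$, then $\rho_{\rm add}\ge\gamma\ge1/d$.
- If $j=1$, one agent privately samples the planner's set, splits it into $d$ parts of size at most $\kappa$, and executes a random part. This earns $V_k/d$. The planner's distribution is computable by linear programming over the matroid polytope.
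- Otherwise $2\le j\le j^\star/2$ and $2m\le b^\star$, so $(2m)^{2j}\le k$. With $K=(2m)^{j+1}$, the bracket in (7) is at most $5/2$.

In all cases $\rho_{\rm add}\ge\alpha^\star/13$.

In regime (i), take $d=1$ and $K=\sqrt k$. The right side of (7) tends to $1$.

In regime (ii), fix $\epsilon>0$ and take $d=\lceil\epsilon/\alpha^\star\rceil$ and $K=k/m$. Then $j\sim j^\star/\epsilon$, $\ln2m\sim\ln b^\star$ and $\ln(K/2m)\sim\ln k$. Hence $\alpha^\star/\rho_{\rm add}\le1+2\epsilon+o(1)$.

In regime (iii), $\ln b^\star\le\ln k/(\gamma N)\to0$, so (4) suffices.

The upper bounds rest on the following construction.

**Lemma 6.1 (Hard matroids)** *Let $k\ge2$ and $r,Q,\ell\ge1$ be integers, and let $\eta\in(0,1)$. Suppose that $\eta(\ell-1)\ge1$ and*

$$\Big(\frac{(1-\eta)^2}{1+\eta}\cdot\frac Qr\Big)^{\ell-1}\ge\frac{4\mathrm e\,(4\mathrm ek)^{1/\eta}}{\eta(1-\eta)}\,\Lambda,\qquad \Lambda=\ln\frac{3\mathrm ek\ell}{\eta}. \tag{8}$$

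*Then some matroid of rank $r$, whose ground set splits into $k$ bases, has the following property. Every family of disjoint classes, each of size at most $\eta Q/(\ell-1)$ and of total size at least $Q$, has a dependent rainbow set.*

*Proof:* Let $n=kr$ and $\beta=Q/n$. If $\beta>1$, the property is vacuous and a uniform matroid suffices. Otherwise put

$$\sigma=\frac{1+\eta}{(1-\eta)k},\qquad D=\frac\eta{\mathrm e}\,\sigma^{1-\ell}\Big(\frac{\sigma}{4\mathrm e}\Big)^{1/\eta}.$$

By (8), $1/k\le\sigma<\beta\le1$. Draw $\lfloor Dn\rfloor$ independent uniform tuples from $[n]^\ell$.

*Small sets contain few tuples.* Let $v=un\le\sigma n$ be a positive integer. The number of tuples inside a given $v$-set is binomial with mean at most $Dvu^{\ell-1}$. By the Chernoff bound, the probability that some $v$-set contains more than $\eta v$ tuples is at most

$$\Big[\frac{\mathrm e}{u}\Big(\frac{\mathrm eDu^{\ell-1}}{\eta}\Big)^{\eta}\Big]^v .$$

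The bracket is nondecreasing in $u$ and equals $1/4$ at $u=\sigma$. Summing over $v$ gives failure probability at most $1/3$.

*Every family has a rainbow tuple.* Let $q=\eta Q/(\ell-1)$. Delete elements until the total size is $Q$, and merge classes as long as sizes stay at most $q$. Rainbow sets of the new family are rainbow in the original one. At most $2Q/q+1\le3\ell/\eta$ classes remain. Thus it suffices to consider at most $\binom nQ(3\ell/\eta)^Q\le\mathrm e^{Q\Lambda}$ families.

For each of them, a random tuple has its entries in $\ell$ different classes with probability at least $\pi=((1-\eta)\beta)^\ell$. By (8) and $\sigma\ge1/k$,

$$Dn\pi=Q\,\frac{\eta(1-\eta)}{\mathrm e}\Big(\frac\sigma{4\mathrm e}\Big)^{1/\eta}\Big(\frac{(1-\eta)\beta}{\sigma}\Big)^{\ell-1}\ge4Q\Lambda .$$

Hence $\lfloor Dn\rfloor\pi\ge2Q\Lambda$. The probability that some family has no such tuple is at most $\mathrm e^{-Q\Lambda}<1/3$. Fix tuples with both properties.

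*The matroid.* For a set $J$ of tuple indices, let $A(J)$ be the set of their entries. The first property gives $|A(J)|\ge\min\{|J|/\eta,\sigma n\}$. Put $\tau=\eta r/(1-\eta)$, so that $\sigma n=r+2\tau\ge\tau/\eta$. It follows that

$$|J|\le\eta|A(J)|\ \text{ if }|J|\le\tau,\qquad |A(J)|-|J|\ge r\ \text{ if }\tau<|J|\le2\tau. \tag{9}$$

Define $\varphi(S,J)=|S\cup A(J)|-|J|$ and

$$\mathrm{rk}(S)=\min\Big\{r,\ \min_{|J|\le\tau}\varphi(S,J)\Big\}.$$

This function is integer valued and monotone, and $0\le\mathrm{rk}(S)\le|S|$.

The submodular inequality for $S,S'$ follows from monotonicity if either set has rank $r$. Otherwise let $J,J'$ attain the minima. Then

$$\varphi(S,J)+\varphi(S',J')\ge\varphi(S\cup S',J\cup J')+\varphi(S\cap S',J\cap J').$$

The last term is at least $\mathrm{rk}(S\cap S')$. The preceding term is at least $\mathrm{rk}(S\cup S')$, by definition if $|J\cup J'|\le\tau$ and by (9) otherwise. So $\mathrm{rk}$ is a matroid rank function.

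Since $\sigma\le1$, we have $1-\eta\ge1/k$. By (9), $\mathrm{rk}(S)\ge\min\{r,(1-\eta)|S|\}\ge|S|/k$. Fact (F1) then splits the $kr$ elements into $k$ bases.

Finally, a drawn tuple with $\ell$ distinct entries is dependent. If $\tau\ge1$, take $J$ to be its index. If $\tau<1$, then $r<1/\eta<\ell$. ∎

*Upper bounds.* Given $\alpha>0$, set $Q=\lceil\alpha r/\gamma\rceil$. Suppose that $\eta$ and $\ell$ satisfy the hypotheses of Lemma 6.1 and

$$\ell-1\le\eta\alpha N/(1+\gamma). \tag{10}$$

Use that matroid with $f(\mathcal R)=|\mathcal R|$, so that $V_k=r$. The classes of Lemma 3.1 have size at most $(1+\gamma)\kappa/\gamma\le\eta Q/(\ell-1)$. Their total size is therefore at most $Q-1<\alpha r/\gamma$. Hence $\rho_{\rm add}\le\alpha$.

If $\alpha^\star=1$, inequality (4) suffices, and this covers regime (i). Otherwise $(b^\star)^{j^\star}=k$, and $j^\star\ge1$ because $b^\star\le k$. Take $\alpha=32\alpha^\star$, $\eta=1/2$ and $\ell-1=\lceil7j^\star\rceil\le8j^\star$, so that (10) holds.

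The left side of (8) is at least $(16/3)^{\ell-1}k^7$. The right side is $256\,\mathrm e^3k^2\ln(6\mathrm ek\ell)\le5200\,k^3\ell$. Since $(16/3)^{\ell-1}\ge5200\,\ell$ for $\ell\ge8$, condition (8) holds. Thus $\rho_{\rm add}\le32\alpha^\star$.

For the remaining limits, fix $\epsilon>0$ and let $\ell$ be the largest integer satisfying (10). In both regimes $\ell\to\infty$.

- In regime (ii), take $\alpha=(1+\epsilon)\alpha^\star$ and fix $\eta<1$ with $\eta^2(1+\epsilon)>1$. The logarithms of the left and right sides of (8) are asymptotic to $\eta(1+\epsilon)\ln k$ and $\eta^{-1}\ln k$.
- In regime (iii), take $\alpha=(1+\epsilon)\gamma$ and fix $\eta>0$ with $(1-\eta)^2(1+\epsilon)>1+\eta$. The logarithms are $\Omega(\ell)$ and $O(\ln k+\ln\ell)$, and $\ell/\ln k\to\infty$.

In both cases (8) eventually holds. ∎

### Proof of Theorem 4.3

We first give a construction common to (a) and (b). Let $m=\lceil1/\gamma\rceil$, and let $1\le t\le r$ be an integer. From the planner's set, keep at most $t$ elements, those with the largest chain marginals. Truncate the matroid to rank at most $t$. The resulting planner has value $V\ge(t/r)V_k$.

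Fix $0<\epsilon\le1/10$ and numbers $q_1\ge\dots\ge q_t\ge1/\epsilon$. Write $\Pi(i)=q_1\cdots q_i$, with $\Pi(0)=1$, and assume

$$k\ge m^2t^2\,\Pi(t)/\epsilon^3. \tag{11}$$

If some independent set has utility at least $mV$, the algorithm behind (4) earns at least $V$, which suffices below. Assume there is no such set.

*Step 1: disjoint solutions.* The planner's set has utility at least $(1-\epsilon)V$ with probability at least $\epsilon/m$. Take a maximal family $B_1,\dots,B_L$ of disjoint independent sets of utility at least $(1-\epsilon)V$. Its union meets every such set, so $Lt/k\ge\epsilon/m$. By (11), $L\ge mt\,\Pi(t)/\epsilon^2$.

Round the chain marginals of each $B_l$ down to multiples of $\epsilon V/t$. If necessary, lower them further, one unit at a time, until their sum is at most $V$. Discard elements of weight zero. The resulting weights $w$ satisfy

$$(1-2\epsilon)V\le w(B_l)\le V,\qquad f(S)\ge w(S)\quad\text{for }S\subseteq B_l .$$

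*Step 2: pieces.* There are at most $t/\epsilon$ distinct weights. As long as at least $m\Pi(t)$ elements of one weight remain, remove a subset $G$ of them that maximizes $|G|/\Pi(\mathrm{rk}(G))$, and call it a *piece*. Every piece has at least $m$ elements.

Discard the leftovers. Their total weight is at most $(t/\epsilon)m\Pi(t)V\le\epsilon LV$. If $U$ is the union of the pieces, then $W=w(U)/L$ is at least $(1-3\epsilon)V$.

For a piece $G$ and any set $H$, submodularity gives $\mathrm{rk}(G\cap\mathrm{cl}(H))\le\mathrm{rk}(G)-\mathrm{rk}_H(G)$. The choice of $G$ therefore implies

$$|G\cap\mathrm{cl}(H)|\le|G|\;q_{\mathrm{rk}(G)}^{-\mathrm{rk}_H(G)}. \tag{12}$$

**Lemma 6.2 (Probability of a circuit)** *Let $G_1,\dots,G_b$ be pieces, possibly repeated, whose union has rank $R$. Let $\xi_i\in G_i$ be independent and uniform. The probability that every $\xi_i$ lies in the closure of the other $b-1$ is at most $q_R^{-(R-b+1)}$.*

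*Proof:* Put $H_i=\{\xi_1,\dots,\xi_{i-1}\}\cup G_{i+1}\cup\dots\cup G_b$ and $c_i=\mathrm{rk}_{H_i}(G_i)$. Given the earlier draws, (12) bounds the probability of $\xi_i\in\mathrm{cl}(H_i)$ by $q_R^{-c_i}$. Hence

$$\mathbb E\Big[\prod\nolimits_iq_R^{c_i}\,\mathbf 1\{\xi_i\in\mathrm{cl}(H_i)\}\Big]\le1 .$$

On the event in the lemma, all indicators equal one. In that case $\mathrm{rk}(H_i)=\mathrm{rk}(H_i\cup\{\xi_i\})$, which equals $\mathrm{rk}(H_{i+1}\cup G_{i+1})$ for $i<b$. So $\sum_ic_i$ telescopes to $R-\mathrm{rk}(\{\xi_1,\dots,\xi_{b-1}\})\ge R-b+1$. ∎

*Step 3: choosing pieces.* On subsets of $U$, define

$$\tilde f(S)=\min\Big\{V,\ \min_{S'\subseteq S}\big(f(S')+w(S\setminus S')\big)\Big\}.$$

This truncated convolution is monotone and submodular [15, Ch. 44]. It is at most $f$, and it equals $w$ on subsets of each $B_l\cap U$. Deleting an element $p$ lowers it by at most $w_p$.

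For $p\in U$, let $G_p$ be its piece, and draw $\xi_p\in G_p$ uniformly and independently. The function $g(S)=\mathbb E[\tilde f(\{\xi_p:p\in S\})]$ is monotone and submodular.

Let $Y_\theta$ be obtained by including each draw $\xi_p$ independently with probability $\theta/L$, and let $\psi(\theta)=\mathbb E[\tilde f(Y_\theta)]$. In the derivative of $\psi$, the marginal value of $\xi_p$ given the other included draws is at least, in expectation, that of a fresh copy given $Y_\theta$. Summing over $p\in U$, the fresh copies give each element of $U$ total probability one. Therefore

$$\psi'(\theta)\ge\frac1L\sum_{p\in U}\mathbb E\big[\tilde f(Y_\theta\cup\{p\})-\tilde f(Y_\theta)\big]\ge W-\psi(\theta),$$

where the last step groups the sum by the sets $B_l$. As in [2], this gives $\psi(1)\ge(1-1/\mathrm e)W$.

The vector with entries $1/L$ on $U$ lies in the matroid polytope, and $\psi(1)$ is the multilinear extension of $g$ there. By (F3), some independent $S\subseteq U$ satisfies

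$$g(S)-\epsilon w(S)\ge(1-1/\mathrm e-\epsilon)W\ge(1-1/\mathrm e-3\epsilon)V .$$

Let $u_p$ be the chain marginals of $g-\epsilon w$ on $S$, and discard the elements with $u_p<0$. Then

$$u(S)\ge(1-1/\mathrm e-3\epsilon)V,\qquad g(J)-\epsilon w(J)\ge u(J)\quad\text{for }J\subseteq S. \tag{13}$$

*Step 4: random menus.* Write $G(J)=\bigcup_{p\in J}G_p$. Given $J\subseteq S$, give each $p\in J$ a uniformly random ordered list of $m$ distinct elements of $G_p$, independently. Each profile has the law of $(\xi_p)_{p\in J}$. So the average of $\tilde f$ over profiles has mean $g(J)$ and is at most $V$.

The lists form a menu system unless two of them overlap or a profile contains a circuit. In either case, for some nonempty $I\subseteq J$ and some choice of one entry from each list of $I$, every chosen entry lies in the closure of the others. By Lemma 6.2, this has probability at most

$$P(J)=\sum_{\emptyset\ne I\subseteq J}m^{|I|}\,q_{R(I)}^{-(R(I)-|I|+1)},\qquad R(I)=\mathrm{rk}(G(I)).$$

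Thus, if $P(J)\le\epsilon$, there is a $(t,m,1)$-menu system of value at least $u(J)-\epsilon V$.

*Part (b).* Take $t=r$, $J=S$ and $q_i=(m+1)^r/\epsilon$ for all $i$. Since $S$ is independent and $p\in G_p$, we have $R(I)\ge|I|$. So $P(S)\le\epsilon$, and the value is at least $(1-1/\mathrm e-4\epsilon)V_k$. After replacing $\epsilon$ by $\epsilon/4$, the hypothesis of (b) implies (11) for a large enough $C$.

*Part (a).* Take $\epsilon=1/100$ and $q_i=(600mt/i)^2$. Then $\Pi(t)\le(600\,\mathrm em)^{2t}$. Hence (11) holds whenever $k\ge(2/\gamma)^{C_0t}$, for an absolute constant $C_0$.

Call $J$ *expanding* if $R(I)\ge2|I|$ for all $I\subseteq J$. Call $J$ *triangular* if it can be ordered so that none of its pieces lies in the closure of the earlier ones. We show that both kinds of sets give menu systems.

Let $J$ be expanding, and let $I\subseteq J$ have $|I|=b\ge1$ and $R(I)=R\le t$. Since $z\mapsto(z/600mt)^z$ decreases on $[1,t]$,

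$$q_R^{-(R-b+1)}\le\Big(\frac R{600mt}\Big)^R\le\Big(\frac b{600mt}\Big)^b .$$

There are at most $(\mathrm et/b)^b$ sets $I$ of size $b$, so $P(J)\le\sum_{b\ge1}(\mathrm e/600)^b\le\epsilon$. We obtain value at least $u(J)-\epsilon V$.

Let $J$ be triangular. Draw the lists, and replace each entry in the closure of the earlier pieces by an empty option. The result is always a menu system. By (12), each entry is replaced with probability at most $\epsilon$. The expected value is therefore at least $g(J)-\epsilon w(J)\ge u(J)$.

It remains to find a valuable set of one kind. Scan $S$ by decreasing $u_p$. Maintain an expanding set $J_1$, a subset $J_0\subseteq J_1$ and a triangular set $J_2$, all initially empty.

- If $J_1\cup\{p\}$ is expanding, add $p$ to $J_1$.
- Otherwise some $I\subseteq J_1$ has $R(I\cup\{p\})\le2|I|+1$. Replace $J_0$ by $J_0\cup I$. Add $p$ to $J_2$ if $G_p\not\subseteq\mathrm{cl}(G(J_2))$.

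The excess $R(\cdot)-2|\cdot|$ is submodular and nonnegative on subsets of $J_1$, and it is at most one on $I$. So whenever $J_0$ grows, its excess rises by at most one. Hence $R(J_0)\le3|J_0|$.

Each piece indexed by $J_2$ adds at most one to the rank of its set $G(I)$, and hence to that of $G(J_0)$. So $R(J_2)\le3|J_1|+|J_2|$. The scanned elements are independent and lie in $J_1\cup\mathrm{cl}(G(J_2))$. At every time, their number is therefore at most $4|J_1|+|J_2|$. Summation by parts gives

$$u(S)\le4u(J_1)+u(J_2).$$

By (13), one of the two sets yields a menu system of value at least $u(S)/5-\epsilon V\ge V/10$.

Now put $z=\ln k/(C_0\ln(2/\gamma))$. If $z\ge1$, take $t=\min\{r,\lfloor z\rfloor\}$ to obtain $\rho_{\rm sub}\ge t/(10r)$. If $z<1$, one agent privately samples the planner's set and executes its best element, which gives $\rho_{\rm sub}\ge1/r$. This proves the first bound of (a), with some $c\le1$.

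If $\alpha^\star\ge\sqrt\gamma$ and $\gamma\le1/2$, then

$$\ln k\ge\alpha^\star N\ln(\alpha^\star/\gamma)\ge\tfrac14\alpha^\star N\ln(2/\gamma),$$

so $\rho_{\rm sub}\ge c\alpha^\star/(4\kappa)$. For $\gamma>1/2$ this follows from (4). The upper bound follows from (4) and Theorem 4.2.

*Part (c).* Take the uniform matroid of rank $r$ on $[k]\times[r]$. Let policy $(i,b)$ cover the points $\omega\in[r]^k$ with $\omega_i=b$, and let $f$ be the fraction of points covered. Each row $\{i\}\times[r]$ covers everything, so $V_k=1$.

Suppose $\mathcal R$ has $n_i$ elements in row $i$. Using $0\le\mathrm e^{-z}-(1-z)\le z^2/2$ and $\sum_in_i\le r$,

$$f(\mathcal R)=1-\prod_i\Big(1-\frac{n_i}r\Big)\le1-\frac1{\mathrm e}+\frac1{2r^2}\sum_in_i^2 .$$

The last sum counts ordered pairs of selected policies in the same row. At most $N\kappa^2=r^2/N$ pairs come from a single agent.

Condition on the transcript and let $s_p=\sum_ax_{a,p}$. Conditional independence and privacy give $1-\gamma\le\prod_a(1-x_{a,p})\le\mathrm e^{-s_p}$, and also $\sum_ps_p\le r$. The expected number of pairs from different agents is thus at most

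$$\sum_i\Big(\sum_bs_{(i,b)}\Big)^2\le r^2\ln\frac1{1-\gamma}.$$

Substituting the two bounds proves (c). ∎
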